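# THE WANG-LANDAU ALGORITHM ON STABLE PATHS: A SHORT PROOF OF THE ATCHADÉ-LIU THEOREM

Claude

*Autonomous unpublished manuscript*

*Abstract:* Under drift, minorization, Lipschitz and step-size conditions, Atchadé and Liu (2010) established that the Wang-Landau algorithm learns the correct weights and obeys a strong law of large numbers on stable paths, those along which the visit counts of the components stay a bounded distance apart. We give a short, self-contained proof of this theorem. Summation by parts shows that the weights converge on every stable path, and one inequality then identifies the limit and gives the law of large numbers. The proof uses no stochastic approximation theory, no mixing rates, and no regularity of the Poisson equation in the parameter. It allows periodic kernels and any step-sizes that decrease to zero. We also show by example that the stable paths can have probability one or zero under the same assumptions.

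*Key words and phrases:* Adaptive MCMC, flat histogram, Poisson equation, strong law of large numbers, summation by parts, Wang-Landau algorithm.

## 1. Introduction

The algorithm of Wang and Landau (2001) samples from a distribution whose state space is divided into finitely many components. Each visit to a component raises its weight, which makes further visits less likely. The step-size of this update is lowered whenever the recent histogram of visits is nearly flat. The aim is to learn the weights under which all components are equally probable.

Atchadé and Liu (2010) formulated the Wang-Landau (WL) algorithm on general state spaces. Their main result (their Theorem 4.1) concerns *stable* paths, along which the differences between visit counts remain bounded. It assumes drift, minorization and Lipschitz conditions on the kernels, and non-increasing, non-summable step-sizes of order $O(1/n)$. It concludes that, on almost every stable path, the weights converge to the right limit and a strong law of large numbers holds. Their proof starts from uniform geometric ergodicity (Baxendale (2005)) and derives Lipschitz bounds, in the parameter, for the invariant distributions and for solutions of the Poisson equation. It then writes the weights as a stochastic approximation, sums a three-part noise series with random step-sizes, and ends with a Lyapunov recursion.

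The later convergence proofs known to us also pass through stochastic approximation, using general theorems such as those of Andrieu, Moulines and Priouret (2005). Fort et al. (2015) and Dai and Liu (2020) treat deterministic step-sizes, and Fort et al. (2017) treat a class of random ones. These papers do not assume stability, but they require uniformly ergodic kernels and so do not contain the Atchadé-Liu theorem. Jacob and Ryder (2014) study whether a flat histogram is reached in finite time. For laws of large numbers in adaptive Markov chain Monte Carlo (MCMC) more generally, see Fort, Moulines and Priouret (2011) and the elementary account of Laitinen and Vihola (2024). Both rely on mixing bounds along the sequence of parameters.

Here we prove the Atchadé-Liu theorem, under slightly weaker assumptions, by a more direct route. On a stable path, the logarithm of the ratio of two weights is a partial sum of a series that converges by Dirichlet's test. The weights therefore have a limit $\theta_\infty$ for a purely deterministic reason. Next, we compare the algorithm with the kernel at one fixed parameter $\theta$. This shows that empirical averages are asymptotically within a constant times $|\theta_\infty-\theta|$ of the stationary averages at $\theta$. Applied at each wrong parameter, this inequality excludes it as a limit. Applied at the right one, it is the law of large numbers. The only probabilistic limit theorem we quote is the strong law for martingale differences bounded in $L^2$.

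Several ingredients come from earlier work. Atchadé and Liu (2010, Lemmas 6.3-6.5 and (6.3)) bound the times between flat histograms, use summation by parts to keep the weights in a compact set, and obtain the moment bound that we use. We reprove these facts. The martingale treatment of a chain whose control converges to a stationary one goes back at least to Mandl (1973), for finite chains. Fort et al. (2017, Section 2.2) identify the limit of the weights heuristically for a related algorithm, assuming that it exists. Solvability of the Poisson equation for one kernel is classical (Glynn and Meyn (1996)), and we include a short proof based on the residual kernel of Nummelin (1984). What we add is that summation by parts gives convergence as well as boundedness, and that the random limit can be identified one fixed kernel at a time.

Section 2 recalls the algorithm and Section 3 gives two examples. The results are stated in Section 4, where we also note that the stability criterion of Atchadé and Liu (2010, Theorem 4.2), a separate statement, is incorrect. A discussion follows in Section 5, and the proofs are in Section 6.

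## 2. The Wang-Landau Algorithm

Let $d\ge2$. For $i=1,\dots,d$, let $(\mathcal X_i,\mathcal B_i,\mu_i)$ be a $\sigma$-finite measure space and let $h_i\ge0$ satisfy $0<\int h_i\,d\mu_i<\infty$. The state space is the disjoint union $\mathcal X=\bigcup_i\mathcal X_i\times\{i\}$, and $e_i$ denotes the indicator of its $i$th component. Let $\Theta$ be the set of probability vectors in $\mathbb R^d$ with positive entries, and define $\theta^*\in\Theta$ by $\theta^*(i)\propto\int h_i\,d\mu_i$. Each $\theta\in\Theta$ determines a probability measure
$$\pi_\theta(dx,i)\propto\frac{h_i(x)}{\theta(i)}\,\mu_i(dx),$$
and the target is $\pi^*=\pi_{\theta^*}$. The components have masses
$$\pi_\theta(e_i)=\frac{\theta^*(i)/\theta(i)}{\sum_j\theta^*(j)/\theta(j)},\tag{2.1}$$
which all equal $1/d$ if and only if $\theta=\theta^*$.

For each $\theta\in\Theta$ we are given a Markov kernel $P_\theta$ on $\mathcal X$ that leaves $\pi_\theta$ invariant. We write $Z_n=(X_n,I_n)$ for the state at time $n$ and $N_n(i)=\sum_{k=1}^ne_i(Z_k)$ for the visit counts. The following is Algorithm 2.2 of Atchadé and Liu (2010).

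**Algorithm 2.1.** *Fix $c\in(0,1)$, positive step-sizes $\{\gamma_n,\ n\ge0\}$, and arbitrary initial values $Z_0\in\mathcal X$, $\theta_0\in\Theta$. Put $a_0=0$ and $\kappa=0$. For $n=0,1,\dots$:*

(i) *draw $Z_{n+1}$ from $P_{\theta_n}(Z_n,\cdot)$;*

(ii) *define $\theta_{n+1}\in\Theta$ by $\theta_{n+1}(i)\propto\theta_n(i)\big(1+\gamma_{a_n}e_i(Z_{n+1})\big)$;*

(iii) *if the histogram since time $\kappa$ is flat, meaning that*
$$\max_i\left|\frac{N_{n+1}(i)-N_\kappa(i)}{n+1-\kappa}-\frac1d\right|\le\frac cd,\tag{2.2}$$
*put $a_{n+1}=a_n+1$ and reset $\kappa$ to $n+1$; if not, put $a_{n+1}=a_n$.*

## 3. Some Examples

Two simple cases will show the scope of the theorem. Neither is needed for its proof.

**Example 1.** Let $\mathcal X=\{1,2\}$, with one point in each component, and let $\theta^*=(1/2,1/2)$. Take the Metropolis kernel that moves from $i$ to the other point $j$ with probability $\min(1,\theta(i)/\theta(j))$. Start from $Z_0=1$ and $\theta_0=\theta^*$. The first two moves are certain, and (2.2) fails after the first and holds after the second. Both weights are thus multiplied by $1+\gamma_0$, so that $Z_2=1$ and $\theta_2=\theta^*$. By induction the path alternates forever, and the two counts never differ by more than one.

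**Example 2.** On any state space, take the exact sampler $P_\theta(z,\cdot)=\pi_\theta$. We show in Section 4.3 that the differences between its counts are almost surely unbounded.

## 4. Some Theoretical Results

For $B>0$, define the stopping time
$$\tau(B)=\inf\Big\{k\ge0:\ \max_{i,j}\big(N_k(i)-N_k(j)\big)>B\Big\},\qquad\inf\emptyset=\infty.$$

**Definition 4.1.** A path is *stable* if $\tau(B)=\infty$ for some $B>0$. The algorithm is *stable* if almost every path is.

### 4.1. Ergodicity

Put $\varepsilon_*=\min_i\theta^*(i)$ and $\Theta_\varepsilon=\{\theta\in\Theta:\min_i\theta(i)\ge\varepsilon\}$. For a measurable $W:\mathcal X\to[1,\infty)$, let $L_W$ be the space of measurable functions with $|f|_W:=\sup_z|f(z)|/W(z)<\infty$. The assumptions of Atchadé and Liu (2010) are as follows.

**(A1)** There are a measurable $V:\mathcal X\to[1,\infty)$, a measurable set $C$, and a probability measure $\nu$ with $\nu(C)>0$, such that the following holds. For each $\varepsilon\in(0,\varepsilon_*)$ there are $\lambda_\varepsilon\in(0,1)$, $b_\varepsilon\in[0,\infty)$, $\beta_\varepsilon\in(0,1]$ and an integer $m_\varepsilon$ with
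$$P_\theta V\le\lambda_\varepsilon V+b_\varepsilon\mathbf 1_C,\qquad P_\theta^{m_\varepsilon}(z,\cdot)\ge\beta_\varepsilon\mathbf 1_C(z)\,\nu,\qquad\theta\in\Theta_\varepsilon,\ z\in\mathcal X.$$

**(A2)** For each $\alpha\in[0,1]$ and $\varepsilon\in(0,\varepsilon_*)$ there is $K<\infty$ with
$$|P_\theta f-P_{\theta'}f|_{V^\alpha}\le K\,|f|_{V^\alpha}\,|\theta-\theta'|,\qquad f\in L_{V^\alpha},\ \theta,\theta'\in\Theta_\varepsilon.$$

**(A3)** The sequence $\{\gamma_n\}$ is positive and non-increasing, with $\sum\gamma_n=\infty$ and $\gamma_n=O(1/n)$.

**Theorem 4.1.** *Assume* (A1-3) *and let $B>0$. Then, as $n\to\infty$,*

(i) $|\theta_n-\theta^*|\,\mathbf 1_{\{\tau(B)>n\}}\to0$ *almost surely;*

(ii) *for each $f\in L_{V^{1/2}}$,*
$$\frac1n\sum_{k=1}^n\big(f(Z_k)-\pi^*(f)\big)\mathbf 1_{\{\tau(B)>k-1\}}\to0\quad\text{almost surely.}$$

*Both conclusions remain true if $\nu(C)>0$ is dropped from* (A1), (A2) *is required only for $\alpha=1/2$, and* (A3) *is replaced by the condition that $\{\gamma_n\}$ is positive, non-increasing and tends to zero.*

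**Proof.** See Section 6.1.

Without its last sentence, this is Theorem 4.1 of Atchadé and Liu (2010).

### 4.2. Checking (A1-2) in the examples

In Example 1, each move has probability at least $\varepsilon$ when $\theta\in\Theta_\varepsilon$. So (A1) holds with $V(i)=i$, $C=\{1\}$, $\nu$ the point mass at $1$, $\lambda_\varepsilon=1-\varepsilon/2$, $b_\varepsilon=2$, $m_\varepsilon=2$ and $\beta_\varepsilon=\varepsilon^2$. In Example 2, (2.1) gives $\pi_\theta(e_i)\ge\varepsilon\varepsilon_*$ on $\Theta_\varepsilon$. So (A1) holds with $V\equiv1$, $C=\mathcal X$, $\nu=\pi^*$, $m_\varepsilon=1$ and $\beta_\varepsilon=\varepsilon\varepsilon_*$. In both cases (A2) holds, because the move probabilities and the masses (2.1) are Lipschitz on $\Theta_\varepsilon$.

**Remark 4.1.** In Example 1 the kernel $P_{\theta^*}$ has period two. Thus (A1) alone does not give the geometric ergodicity bound (6.1) of Atchadé and Liu (2010), and their argument tacitly uses aperiodicity. Ours does not.

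### 4.3. Stability

Theorem 4.1 says nothing about how likely a stable path is. In Example 1 the algorithm is stable. The next result shows that stability is nevertheless a severe restriction.

**Proposition 4.1.** *Let $\{\gamma_n\}$ be positive, non-increasing and tend to zero. Suppose that $\inf\{P_\theta e_1(z):\theta\in\Theta_\varepsilon,\ z\in\mathcal X\}>0$ for each $\varepsilon\in(0,\varepsilon_*)$. Then almost no path is stable.*

**Proof.** See Section 6.2.

Theorem 4.2(b) of Atchadé and Liu (2010) asserts stability whenever a component of smallest weight is entered in one step with probability bounded away from zero. Example 2 meets that condition: if $\theta(j)=\min_i\theta(i)$, then $\pi_\theta(e_j)\ge\theta^*(j)\ge\varepsilon_*$ by (2.1). It also meets the condition of Proposition 4.1, so that assertion is false. We make no use of it, or of the corollaries drawn from it there.

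## 5. Discussion and Open Problems

Atchadé and Liu use bounded count differences to confine the weights and to force the step-sizes down. We use them also to obtain the convergence of the weights, and this removes the need for stochastic approximation. It is also why the condition $\sum\gamma_n=\infty$ can be dropped. This is no argument for summable step-sizes in practice, since the conclusion concerns stable paths only.

For the same reason, our proof does not replace analyses such as that of Fort et al. (2015), in which the count differences may be unbounded. We do not know an equally short proof for Algorithm 2.1 when stability is weakened to the requirement that the weights stay in a compact subset of $\Theta$.

## 6. Proofs

Fix $B>0$, and write $\tau=\tau(B)$, $S=\{\tau=\infty\}$ and $\mathcal F_k=\sigma(Z_0,\dots,Z_k)$. Fix $\varepsilon\in(0,\varepsilon_*)$ with
$$\varepsilon\le(1+\gamma_0)^{-B}\min_i\theta_0(i).$$
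The set $\Theta_\varepsilon$ is compact and contains $\theta^*$.

### 6.1. Proof of Theorem 4.1

We work under the weaker assumptions in the last sentence of the theorem. Put $W=V^{1/2}$. By (A1) and Jensen's inequality,
$$P_\theta W\le\lambda W+b\mathbf 1_C,\qquad P_\theta^m(z,\cdot)\ge\beta\mathbf 1_C(z)\,\nu,\qquad\theta\in\Theta_\varepsilon,\tag{6.1}$$
where $\lambda=\lambda_\varepsilon^{1/2}$, $b=b_\varepsilon^{1/2}$, $m=m_\varepsilon$ and $\beta=\beta_\varepsilon$. The first lemma involves no probability.

**Lemma 6.1.** *We have $\theta_n\in\Theta_\varepsilon$ for all $n<\tau$. On $S$, $N_n(i)/n\to1/d$ for each $i$, and $\theta_n$ converges to some $\theta_\infty\in\Theta_\varepsilon$.*

**Proof.** Fix $i,j$. Put $D_k=N_k(j)-N_k(i)$ and $\delta_k=\log(1+\gamma_{a_k})$, so that $D_0=0$ and $\{\delta_k\}$ is positive and non-increasing. Step (ii) of the algorithm and summation by parts give
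$$\log\frac{\theta_n(j)}{\theta_n(i)}-\log\frac{\theta_0(j)}{\theta_0(i)}=\sum_{k=1}^n\delta_{k-1}(D_k-D_{k-1})=\delta_nD_n+\sum_{k=1}^n(\delta_{k-1}-\delta_k)D_k.\tag{6.2}$$
If $n<\tau$, then $|D_k|\le B$ for $k\le n$, so the right side is at most $B\delta_0$. Exponentiating and summing over $j$ gives $1/\theta_n(i)\le(1+\gamma_0)^B/\theta_0(i)\le1/\varepsilon$.

On $S$ we have $|N_n(i)-n/d|\le B$ for all $n$, because $n/d$ is the average of the counts. Hence $N_n(i)/n\to1/d$, and (2.2) holds whenever $n+1-\kappa\ge2Bd/c$. It follows that $a_n\to\infty$ and $\delta_n\to0$. So $\delta_nD_n\to0$, while the last sum in (6.2) converges absolutely. All the ratios $\theta_n(j)/\theta_n(i)$ therefore converge, and so does $\theta_n$. ∎

**Lemma 6.2.** *For each $g\in L_W$, almost surely on $S$,*
$$\frac1n\sum_{k=1}^n(g-P_{\theta_k}g)(Z_k)\to0.$$

**Proof.** Let $u_k=\mathrm E[V(Z_k)\mathbf 1_{\{\tau\ge k\}}]$. The event $\{\tau\ge k+1\}$ is in $\mathcal F_k$, and $\theta_k\in\Theta_\varepsilon$ on it. So $u_{k+1}\le\lambda_\varepsilon u_k+b_\varepsilon$ by (A1), and $\{u_k\}$ is bounded. Hence the variables $Y_k=g(Z_k)\mathbf 1_{\{\tau\ge k\}}$ are bounded in $L^2$. On $S$,
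$$\sum_{k=1}^n(g-P_{\theta_k}g)(Z_k)=Y_1-Y_{n+1}+\sum_{k=1}^n\big(Y_{k+1}-\mathrm E[Y_{k+1}\mid\mathcal F_k]\big).$$
The last sum is almost surely $o(n)$, by the strong law for martingale differences bounded in $L^2$. So is $Y_{n+1}$, because $\mathrm E\sum_nY_{n+1}^2/n^2<\infty$. ∎

The next lemma is the classical fact about a single kernel. We need no control of how $g$ depends on $\theta$.

**Lemma 6.3.** *Let $\theta\in\Theta_\varepsilon$ and $f\in L_W$. Then $f$ is $\pi_\theta$-integrable, and $g-P_\theta g=f-\pi_\theta(f)$ for some $g\in L_W$.*

**Proof.** Write $P=P_\theta$ and $\pi=\pi_\theta$. Choose $t\in(0,1)$ so small that $\rho:=\lambda+t(1+b)^m<1$, and put $Q=(1-t)P+tP^m$ and $s=t\beta$. By (6.1), $P^mW\le(1+b)^mW$, so $QW\le\rho W+b\mathbf 1_C$. Also by (6.1), the kernel $R(z,\cdot)=Q(z,\cdot)-s\mathbf 1_C(z)\nu$ is non-negative. For $U=W+b/s$,
$$RU\le\rho W+b\mathbf 1_C+\frac bs(1-s\mathbf 1_C)=U-(1-\rho)W.$$
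By telescoping, $G=\sum_{k\ge0}R^k$ satisfies $GW\le U/(1-\rho)$. Thus $G$ maps $L_W$ into itself, and $R^n1\to0$ pointwise and boundedly. Iterating the identity $\pi=\pi Q=\pi R+s\pi(C)\nu$ now gives
$$\pi=s\,\pi(C)\,\nu G.\tag{6.3}$$
In particular $\pi(C)>0$. Any $z\in C$ gives $s\nu(W)\le QW(z)<\infty$, so $\pi(W)<\infty$ by (6.3).

Let $h=G(f-\pi(f))\in L_W$. By (6.3), $\nu(h)=0$, whence $h-Qh=h-Rh=f-\pi(f)$. The function $g=(1-t)h+t\sum_{0\le k<m}P^kh$ is in $L_W$ and satisfies $g-Pg=h-Qh$. ∎

**Proof of the theorem.** Off $S$ the indicators in (i) and (ii) are eventually zero, so only $S$ matters. Write $A_nf=n^{-1}\sum_{k=1}^nf(Z_k)$. On $S$, (6.1) gives $(1-\lambda)W-b\le W-P_{\theta_k}W$. By Lemma 6.2 with $g=W$,
$$\limsup_nA_nW\le\frac b{1-\lambda}\quad\text{a.s. on }S.\tag{6.4}$$

Fix a non-random $\theta\in\Theta_\varepsilon$ and $f\in L_W$, and take $g$ from Lemma 6.3. On $S$,
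$$f-\pi_\theta(f)=(g-P_{\theta_k}g)+(P_{\theta_k}-P_\theta)g.$$
Evaluate this at $Z_k$ and average over $k\le n$. The average of the first term tends to zero by Lemma 6.2. By (A2), the second term is at most $K|g|_W|\theta_k-\theta|\,W(Z_k)$ in absolute value. Since $\theta_k\to\theta_\infty$, (6.4) yields
$$\limsup_n|A_nf-\pi_\theta(f)|\le K_{\theta,f}\,|\theta_\infty-\theta|\quad\text{a.s. on }S,\tag{6.5}$$
where $K_{\theta,f}=K|g|_W\,b/(1-\lambda)$ is finite and non-random.

Suppose $\theta\ne\theta^*$. By (2.1), $\pi_\theta(e_i)\ne1/d$ for some $i$, whereas $A_ne_i\to1/d$ on $S$ by Lemma 6.1. So (6.5) gives
$$0<|1/d-\pi_\theta(e_i)|\le K_{\theta,e_i}\,|\theta_\infty-\theta|\quad\text{a.s. on }S.$$
Thus every point of $\Theta_\varepsilon\setminus\{\theta^*\}$ is the center of a non-random open ball that $\theta_\infty$ avoids almost surely on $S$. Since $\mathbb R^d$ has a countable base, countably many of these balls cover $\Theta_\varepsilon\setminus\{\theta^*\}$. Hence $\theta_\infty=\theta^*$ almost surely on $S$, which is (i). Taking $\theta=\theta^*$ in (6.5) gives (ii). ∎

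### 6.2. Proof of Proposition 4.1

Let $p>0$ be the infimum in the hypothesis, for the $\varepsilon$ fixed above, and let $r>2B$ be an integer. The first assertion of Lemma 6.1 uses nothing about the kernels. It shows that the events $E_k=\{\tau\le k\}\cup\{I_{k+1}=1\}\in\mathcal F_{k+1}$ satisfy $\Pr(E_k\mid\mathcal F_k)\ge p$. Given $\mathcal F_n$, the event $E_n\cap\dots\cap E_{n+r-1}$ therefore has probability at least $p^r$.

On that event $\tau\le n+r$. Otherwise $N_k(1)-N_k(2)$ would increase by $r>2B$ between times $n$ and $n+r$ while staying in $[-B,B]$. Hence $\Pr(\tau>\ell r)\le(1-p^r)^\ell$ for every integer $\ell\ge1$, and $\tau(B)<\infty$ almost surely. Letting $B$ run over the positive integers completes the proof. ∎
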